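# The Price of Incremental Descriptions for Kolmogorov-Easy Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept with Kolmogorov-easy circuit expressions has, for each length bound, a short seed describing it up to that bound. It is known that the seeds can be made prefixes of one infinite sequence, at the cost of multiplying their length by 4. We ask for the best constant. For logarithmic and polylogarithmic seeds we prove that it is exactly 4, under a worst-case hardness hypothesis on NE that holds whenever NP does not have p-measure zero. Some hypothesis is needed: the constant is 1 if P = NP, and in the logarithmic case already if E = NE. In that case, conversely, any constant below the golden ratio gives easy circuit expressions to all tally sets in NP. We also relate the constant to the length of the membership queries needed to learn the concept, and study tally concepts relative to a random oracle.

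## 1. Introduction

This paper studies how the description of a concept must grow as longer words are taken into account. In bounded learning, a learner receives a length $n$ and must describe the target up to that length. Balcázar, Buhrman, and Hermo [1] considered targets whose circuit expressions can be unfolded in polynomial time from very short seeds, and gave learners that find such seeds. Suppose that the bound is raised again and again, and that the learner may append bits to its seed but may never erase any. We want to know how much longer the seeds must be.

The question is best stated in terms of advice. In Ko's class Full-P/log (see [3]), the advice word for length $n$ serves all smaller lengths as well. By [1], this is the class of sets with easy circuit expressions. Its advice words can be taken to be prefixes of a single sequence [4], and the appendix of [1] extends this fact to other bounds. The method is to concatenate advice words of doubling lengths, which turns $f(n)$ bits into $4f(n)$. It looks wasteful, since each word in the concatenation makes all the previous ones redundant. The constant disappears into the $O$-notation, and we know of no work asking whether it can be lowered.

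Related results suggest that it can. Compression of an infinite sequence into the prefixes of another, a notion due to Kobayashi, was studied with and without time bounds in [2]. Without time bounds, Barmpalias and Lewis-Pye [5] showed that nothing is lost: any computable upper bound on the prefix complexity of the initial segments can be achieved by the prefixes of one code sequence. In polynomial time, Nandakumar, S, and Tiwari [13] showed that the lower asymptotic rates of the two kinds of description agree. Lower rates, however, ask for a good code only at infinitely many lengths, and we need one at every length.

We prove that the factor 4 is optimal, assuming that NE is hard for deterministic exponential time with exponentially long advice. For each logarithmic or polylogarithmic bound $f$, we construct one set that has advice of length $f(n)$ but has no prefix advice of length $(4-\varepsilon)f(n)$, for any $\varepsilon>0$. The bound applies to every append-only learner, whatever its queries and its running time.

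The number 4 is the optimal ratio in the folklore problem of online bidding (see [7]). This explains why no better *choice of words to concatenate* exists. Our task is to show that an arbitrary encoding, which may mix information about many lengths, does no better than concatenation. To this end we connect successive advice words by hash functions that the decoder cannot know when it needs them. We obtain these functions from a hard tally set, using the census technique [9] and the codes of Parvaresh and Vardy [14] as analyzed in [8].

An unconditional lower bound would separate P from NP, because we also show that the factor is 1 if P = NP. This is in the spirit of the theorem of Longpré and Watanabe that P = NP implies polynomial-time symmetry of information [11]. Here, though, unboundedly many steps must share one polynomial time bound. For logarithmic advice we obtain implications in both directions. The factor is 1 if E = NE, and it is at least $(1+\sqrt5)/2$ unless every tally set in NP has easy circuit expressions.

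Learnability enters as follows. A concept with logarithmic advice that can be learned from membership queries *within the length bound* has factor at most 1, unconditionally. If polynomially longer queries are allowed then, under our hypothesis, the factor can be arbitrarily close to 4.

Finally, we find a difference between logarithmic and polylogarithmic bounds. For the former, tally sets always have factor at most 1. For the latter, relative to a random oracle, even a tally set can need the factor 4. So the theorem of [5] has no relativizing analogue in polynomial time.

## 2. Preliminaries

### Advice and Seeds

Words are binary, logarithms are to base 2, and $\beta_{1:m}$ is the prefix of length $m$ of $\beta$. Tuples are encoded with linear overhead. Throughout,
$$f(n)=\lceil c\lfloor\log n\rfloor^\kappa\rceil,$$
with $c>0$ rational, $\kappa\ge1$ an integer, and $f(0)=0$. We freely use three facts: $f(2n)=(1+o(1))f(n)$; $n\le2^{O(f(n))}$; and $f(m)=O(f(n))$ exactly when $m\le n^{O(1)}$.

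A set $A$ is in Full-P/$f$ if there are $B\in\mathrm P$ and words $w_n$, with $|w_n|\le f(n)$, such that
$$\forall n\ \forall x\,(|x|\le n)\quad x\in A\iff\langle x,w_n\rangle\in B.$$
It is in Pref-P/$g$ if there are $B\in\mathrm P$ and an infinite sequence $\beta$ such that
$$\forall x\quad x\in A\iff\langle x,\beta_{1:g(|x|)}\rangle\in B.$$
Finitely many lengths can always be built into $B$. Full-P/log is the union of the classes Full-P/$f$ with $\kappa=1$.

Circuit expressions are regular expressions whose atoms may be boolean circuits. They can be evaluated in polynomial time. An advice word, together with $n$ and a fixed program, is a seed for a circuit expression that agrees with $A$ up to length $n$ [1]. Conversely, if such expressions are generated in polynomial time from $0^n$ and $\beta_{1:g(n)}$, then $A\in$ Pref-P/$g$. The following quantity therefore measures the cost of never erasing.

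**Definition 1.** The *overhead* $\rho_f(A)$ is the infimum of the rationals $r>0$ with $A\in$ Pref-P/$\lceil rf\rceil$. We write $\rho(f)$ for the supremum of $\rho_f(A)$ over all $A\in$ Full-P/$f$.

**Theorem 2.** [1] $\rho(f)\le4$.

Indeed, let block $t$ of $\beta$ have $2^t$ bits and hold, padded with $10^*$, the advice for the largest $n$ with $f(n)<2^t$. If $2^{t-1}\le f(n)<2^t$, the first $t$ blocks suffice, and they have fewer than $4f(n)$ bits.

Also $\rho(f)\ge1$. To see this, take a Martin-Löf random sequence $\xi$ and the set of words $1^j0^{n-j}$ with $1\le j\le f(n)$ and $\xi_j=1$. Prefix advice of length $\lceil rf\rceil$ describes $\xi_{1:m}$ with $(r+o(1))m$ bits, so $r\ge1$.

### The Hardness Hypothesis

Fix an efficient universal machine. A word of length $m$ is in $\mathrm K[g(m),t(m)]$ if some program of at most $g(m)$ bits prints it within $t(m)$ steps. For a tally set $T\subseteq0^*$, let $\tau_m$ be the word of length $m$ whose $j$-th bit tells whether $0^j\in T$.

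**Definition 3.** *Hypothesis* $\mathrm H_f$ says that there are a tally set $T\in\mathrm{NP}$ and $0<\delta<1$ such that, for every constant $C$, we have $\tau_m\notin\mathrm K[m^\delta,2^{Cf(m)}]$ for all but finitely many $m$.

For $\kappa=1$ the time bounds here are just the polynomials. By the usual passage from binary to unary, $\mathrm H_f$ holds if some set in NE defeats, at almost every length, each machine with time $2^{O(n^\kappa)}$ and $2^{\varepsilon n}$ advice bits, for some $\varepsilon>0$. It also follows from Lutz's measure hypothesis (see [12]).

**Proposition 4.** *If* NP *does not have p-measure zero, then* $\mathrm H_f$ *holds for every* $f$.

The proof is in the appendix. All our arguments relativize, and the measure hypothesis holds relative to a random oracle [10].

## 3. Incremental descriptions without overhead

We begin with the cases in which concatenation can be beaten. The natural idea is to describe each advice word among those that are consistent with the previous one. This alone fails, since there may be many such words at every step. We therefore look a bounded distance ahead, and also record roughly how many continuations the chosen word has.

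**Theorem 5.** *Let $A\in$ Full-P/$f$. Then $\rho_f(A)\le1$ in each of the following cases:*

*i/* P = NP.

*ii/ $\kappa=1$ and* E = NE.

*iii/ $\kappa=1$, and some polynomial-time learner, on input $0^n$, finds a circuit expression for $A$ up to length $n$ using only membership queries of length at most $n$.*

*Proof.* Let $B$ witness that $A\in$ Full-P/$f$. Fix a rational $\varepsilon>0$ and an integer $C\ge1$. For $t\ge0$, let $N_t$ be the least $n$ with $f(n)\ge(1+\varepsilon)^t$, and put
$$F_t=f(N_t)=(1+o(1))(1+\varepsilon)^t.$$
Let $W_t$ be the set of words of length at most $F_t$, and let $u_t\in W_t$ be the correct advice for $N_t$.

In cases i/ and ii/, write $w\equiv_t w'$ if $B$ gives the same answers with $w$ and with $w'$ on all words of length at most $N_t$. In case iii/, run the clocked learner with the bounds $N_0,\dots,N_t$, answering its queries by $B$ with advice $w$. Write $w\equiv_t w'$ if $w'$ produces the same transcript.

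In all three cases, $\equiv_{t+1}$ refines $\equiv_t$, and $u_s\equiv_t u_t$ for $s\ge t$. Any $w\in W_t$ with $w\equiv_t u_t$ lets us decide $A$ up to length $N_t$ in polynomial time. Moreover, on words of length $O(F_t)$, the relation $\equiv_t$ is decidable in time polynomial in $N_t$. In case ii/ this holds because inequivalence, with $N_t$ written in binary, is in NE.

For $s\ge t$, put
$$d_{t,s}(w)=|\{w'\in W_s : w'\equiv_t w\}|.$$
The *$t$-profile* of $w\in W_t$ lists, for $t\le s<t+C$, an integer within distance 1 of $\log d_{t,s}(w)$, or a special symbol if the count is zero. We fix a deterministic algorithm that computes such profiles in time polynomial in $N_t$. For $\kappa=1$ it counts exhaustively. In case i/ it uses Stockmeyer's theorem that witnesses can be counted within any constant factor greater than 1 in polynomial time with a $\Sigma_2^p$ oracle [17].

Call a word *$t$-canonical* if it is the least member of $W_t$ in its $\equiv_t$-class. Let $v_t$ be the $t$-canonical word equivalent to $u_t$. For $t\ge1$, let $V_t$ be the set of $t$-canonical words $w\equiv_{t-1}v_{t-1}$ that have the same $t$-profile as $v_t$. Then $v_t\in V_t$.

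The word $v_0$ is built into the decoder. Block $t$ of $\beta$ holds, in self-delimiting form, the $t$-profile of $v_t$ and a name for $v_t$ within $V_t$. For $\kappa=1$ the name is its rank.

In case i/ we use Sipser's coding argument [16]. Pad the words of $W_t$ to a common length and let $l=\lceil\log|V_t|\rceil$. A random linear map to $l+1$ bits separates a given member of $V_t$ from all the others with probability above $1/2$. So some list of $l+1$ maps contains a separating map for every member. The name consists of $l$, the position of a map separating $v_t$ in the first such list, and the image of $v_t$ under that map. Since the polynomial hierarchy equals P, both the list and $v_t$ can be recovered in polynomial time.

Either way, block $t$ has $\log|V_t|+O(t)$ bits, and $v_t$ is computed from it and from $v_{t-1}$ in time polynomial in $N_t$.

It remains to add up the lengths. Let $1\le t\le s<t+C$. The $\equiv_t$-classes of the members of $V_t$ are disjoint, and they lie in the $\equiv_{t-1}$-class of $v_{t-1}$. Each contains at least $d_{t,s}(v_t)/4$ words of $W_s$. Also $d_{t,s}(v_t)\ge1$, because it counts $u_s$. Hence
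$$|V_t|\le4\,\frac{d_{t-1,s}(v_{t-1})}{d_{t,s}(v_t)}.$$
For fixed $s$ the product of these bounds telescopes, and gives
$$\sum_{\max(0,s-C)<t\le s}\log|V_t|\le F_s+1+2C.$$
Apply this at $s,\ s-C,\ s-2C$, and so on. The first $s$ blocks then have total length at most
$$F_s+F_{s-C}+F_{s-2C}+\dots+O(s^2)\le\frac{(1+o(1))(1+\varepsilon)^s}{1-(1+\varepsilon)^{-C}}.$$
They suffice for the lengths $N_{s-1}<n\le N_s$, where $f(n)\ge(1+\varepsilon)^{s-1}$ and $N_s\le n^{O(1)}$. Thus
$$\rho_f(A)\le\frac{1+\varepsilon}{1-(1+\varepsilon)^{-C}}.$$
Let $C\to\infty$ and then $\varepsilon\to0$. □

Case iii/ covers every tally set in Full-P/log.

## 4. The factor four is necessary

This section proves our main result, together with a weaker bound from a much weaker assumption.

**Theorem 6.** *If* $\mathrm H_f$ *holds, there is a set $A\in$ Full-P/$f$ with $\rho_f(A)=4$. In particular, $\rho(f)=4$.*

**Theorem 7.** *Let $\kappa=1$. If some tally set in* NP *is not in* Full-P/log*, then $\rho(f)\ge\varphi=(1+\sqrt5)/2$.*

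We first record the limits of concatenation. Think of $k$ advice words with lengths proportional to $b_1<\dots<b_k$, some of which are selected and written in a row. If word $i_{t-1}$ is followed by word $i_t$, then level $i_{t-1}+1$ must read everything up to the end of word $i_t$.

**Definition 8.** A *scale* is a list of positive integers $b_1<\dots<b_k$, with $k\ge2$. A *selection* is a sequence $0=i_0<i_1<\cdots$ that ends in $k$. The scale is *$r$-hard* if every selection has some $t\ge1$ with
$$b_{i_1}+\dots+b_{i_t}>r\,b_{i_{t-1}+1}+5.$$

The first part of the next lemma is the folklore lower bound for online bidding [7].

**Lemma 9.** *For each $0<r<4$ there is an $r$-hard scale. For $r<\varphi$ there is one with $k=2$.*

*Proof.* Suppose that no scale $(1,\dots,k)$ is $r$-hard. Consider the finite increasing sequences that satisfy $i_1+\dots+i_t\le r\,i_{t-1}+9$ for all $t$. They form an infinite, finitely branching tree, so there is an infinite such sequence.

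Let $P_t=i_1+\dots+i_t$, and fix $r<r'<4$. For large $t$ we have $P_{t+1}\le r'(P_t-P_{t-1})$. The ratios $x_t=P_t/P_{t-1}$ therefore satisfy
$$x_{t+1}\le r'(1-1/x_t)\le(r'/4)\,x_t .$$
So they tend to 0, although they all exceed 1. This is a contradiction.

For $r<\varphi$, take $b_1$ large and $b_2=\lceil\varphi b_1\rceil$. Since $1+1/\varphi=\varphi$, we have both $b_2>rb_1+5$ and $b_1+b_2>rb_2+5$. □

Next we show when an arbitrary code can be replaced by a selection. Fix integers $a_1<\dots<a_k$ and $\ell_1\le\dots\le\ell_k$, and maps
$$h_j:\{0,1\}^{a_{j+1}}\to\{0,1\}^{a_j}\quad(j<k),\qquad D_j:\{0,1\}^{\ell_j}\to\{0,1\}^{a_j}\quad(j\le k).$$
A *top word* $w_k\in\{0,1\}^{a_k}$ determines the words $w_j=h_j(w_{j+1})$, which will be the successive advice words. The $D_j$ will be the decoders.

For $v\in\{0,1\}^{\ell_k}$, write $D_j(v)$ for $D_j(v_{1:\ell_j})$. Call $v$ *$j$-consistent* if $D_i(v)=h_i(D_{i+1}(v))$ for all $j\le i<k$. A top word is *encoded* if it equals $D_k(v)$ for some 1-consistent $v$.

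For $|u|\le\ell_k$ and $y\in\{0,1\}^{a_j}$, define
$$X_j(u,y)=|\{D_k(v): v\text{ extends }u,\ v\text{ is }j\text{-consistent},\ D_j(v)=y\}|,$$
$$M_j(u)=\max_yX_j(u,y),\qquad S_j(u)=\sum_yX_j(u,y).$$
For a $j$-consistent $v$, the value $D_k(v)$ determines $D_j(v)$. So $S_j(u)$ is the number of values that $D_k$ takes on the $j$-consistent extensions of $u$. In particular $S_j(u)\le2^{a_k}$.

Call $h_j$ *$\lambda$-balanced* if, for all $u$ and $y$,
$$\sum_{y':\,h_j(y')=y}X_{j+1}(u,y')\le2^\lambda\max\{M_{j+1}(u),\ 2^{-a_j}S_{j+1}(u)\}.\tag{1}$$
It will be essential that the table $X_{j+1}$ depends only on the maps $D_i$ and $h_i$ with $i>j$.

**Lemma 10.** *Let $\lambda\ge0$. If every $h_j$ is $\lambda$-balanced and every top word is encoded, then some selection satisfies, for all $t\ge1$,*
$$a_{i_1}+\dots+a_{i_t}\le\ell_{i_{t-1}+1}+k\lambda .$$

*Proof.* The left side of (1) is at least $X_j(u,y)$. Therefore
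$$M_j(u)\le2^\lambda\max\{M_{j+1}(u),\ 2^{-a_j}S_{j+1}(u)\}.\tag{2}$$

Suppose that $i_0,\dots,i_{t-1}<k$ have been chosen. Put $j=i_{t-1}+1$ and $P=a_{i_1}+\dots+a_{i_{t-1}}$. We maintain a word $u$ with $|u|\le\ell_j$ and
$$S_j(u)\ge2^{\,a_k-|u|+P-(j-1)\lambda}.\tag{3}$$
For $t=1$ the empty word will do, since every top word is encoded.

The number $S_j(u)$ is at most the sum of $S_j(u')$ over the extensions $u'$ of $u$ of length $\ell_j$. By averaging, we may extend $u$ to length $\ell_j$ and keep (3). Now $u$ determines $D_j$, so $M_j(u)=S_j(u)$. Apply (2) at $j,j+1,\dots$ for as long as the first term attains the maximum. There are two possible outcomes.

If we reach level $k$, then $S_j(u)\le2^{(k-j)\lambda}M_k(u)\le2^{(k-j)\lambda}$. With (3) this gives $P+a_k\le\ell_j+(k-1)\lambda$. We set $i_t=k$ and stop.

Otherwise there is $i$, with $j\le i<k$, such that $S_j(u)\le2^{(i-j+1)\lambda-a_i}S_{i+1}(u)$. With (3) this gives
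$$S_{i+1}(u)\ge2^{\,a_k-\ell_j+P+a_i-i\lambda}.$$
We set $i_t=i$. The last inequality is (3) for the next round. Since $S_{i+1}(u)\le2^{a_k}$, it also gives $P+a_i\le\ell_j+i\lambda$. □

We must now produce balanced maps. Their descriptions will be too long for the advice. Instead the *input* will carry a long key, and the advice will only authenticate it.

Let $T\in\mathrm{NP}$ be tally, and let the *census* $\gamma(m)$ be the number of ones in $\tau_m$. A *certificate for $m$* lists $\gamma(m)$ distinct numbers $j\in\{1,\dots,m\}$, each with a witness for $0^j\in T$. Given $m$ and $\gamma(m)$, certificates can be checked in polynomial time, and all of them display the same word $\tau_m$. Fix an integer $e\ge1$ and, for each $m\ge2$, a certificate $z(m)$ of length at most $m^e$.

**Definition 11.** $T$ *supplies $k-1$ keys* if, for every $C$, there are $m_1>\dots>m_{k-1}\ge2$, with $m_1$ arbitrarily large, for which the following holds. For no $j<k$ does a program of at most $Cf(m_1)$ bits print $\tau_{m_j}$ within $2^{Cf(m_1)}$ steps when given $z(m_{j+1}),\dots,z(m_{k-1})$.

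**Lemma 12.** *A set $T$ as in* $\mathrm H_f$ *supplies any number of keys. If $\kappa=1$, every tally set $T\in\mathrm{NP}$ outside* Full-P/log *supplies one key.*

*Proof.* For the first claim, take $m_1$ large and $m_{j+1}=\lfloor m_j^{\delta/(2e)}\rfloor$. Then $f(m_1)=O(f(m_j))$, and the certificates after the $j$-th have total length $O(m_j^{\delta/2})$. A forbidden program, with these certificates attached, would put $\tau_{m_j}$ in $\mathrm K[m_j^\delta,2^{O(f(m_j))}]$.

For the second, suppose that $T$ does not supply one key. Then almost every $\tau_m$ is printed in polynomial time by a program of length $O(\log m)$. As in [4], take as advice for $n$ the programs for all $m=2^{2^t}\le n^2$. Their total length is $O(\log n)$. On input $0^j$, run the program for the least such $m\ge j$. This puts $T$ in Full-P/log. □

A hard key is turned into a good hash function by the following form of list recovery [14, 8]. The appendix gives its short proof with our parameters.

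**Lemma 13.** *Let $\mathbb F$ be the field with $2^d$ elements, let $0<\mu<d$ be an integer, and let $sm\le2^\mu$. There is a map $G:\{0,1\}^m\times\mathbb F\to\mathbb F^s$, uniformly computable in time polynomial in $d,s,m$, with the following property. If $Z\subseteq\mathbb F^s$ and $|Z|<2^{(d-\mu)s}$, then fewer than $2^{ds}$ words $\tau$ satisfy $G(\tau,\alpha)\in Z$ for all $\alpha\in\mathbb F$. These words can be listed from $Z$ in time polynomial in $m$ and $2^{ds}$.*

We can now carry out the construction.

**Lemma 14.** *Let $T\in\mathrm{NP}$ be tally, and let $\mathcal R$ be a nonempty set of rationals in $(0,4)$. Suppose that each $r\in\mathcal R$ has an $r$-hard scale, of some length $k$, such that $T$ supplies $k-1$ keys. Then some $A\in$ Full-P/$f$ lies outside Pref-P/$\lceil rf\rceil$ for all $r\in\mathcal R$.*

*Proof.* Enumerate the pairs $(B',r)$ with $B'\in\mathrm P$ and $r\in\mathcal R$. Stage $\sigma$ defeats the $\sigma$-th pair, using the corresponding scale $b_1<\dots<b_k$. Within a stage, hidden constants may depend on $f,T,\sigma,B',r$ and the scale, but not on the numbers $m_j$.

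*Parameters.* Fix, once for all stages, an integer $C_0$ such that
$$C_0f(m)\ge\max\{2\log m,\ f(m^{e+1})\}$$
for large $m$. Take $m_1>\dots>m_{k-1}$ from Definition 11, with $m_1$ large, for a constant $C$ specified below. Define the constants
$$\nu=4kb_k,\qquad q=9\nu,\qquad s=q\nu,$$
and the quantities
$$\mu=C_0f(m_1),\qquad d=\nu\mu,\qquad\lambda=2d,\qquad L=4kd,\qquad a_j=b_jL.$$
Thus $a_k=\nu d$, $\ k\lambda\le L$, and $L=O(f(m_1))$.

Let $n_j$ be the least $n$ with $f(n)\ge a_j+L$, and let $\ell_j=\lceil rf(n_j)\rceil$. We have $f(n_j)=a_j+L+o(L)$ and $r<4$. So, for large $m_1$, the $n_j$ strictly increase and
$$\ell_j\le ra_j+4L.\tag{4}$$
For large $m_1$ we also have $n_1>m_1^{e+1}$, $\ n_1\ge\max\{a_k,s\}$, and $sm_1\le2^\mu$.

*The set.* A *word of level $j$* of this stage is a word $\langle\sigma,j,p,z\rangle10^i$ of length at least $n_j$, where $1\le p\le a_j$ and $z$ is a certificate for $m_j$. For $j=k$ we require $z$ to be empty instead. We shall choose maps $h_j$ and a top word $w_k$, and put such a word in $A$ exactly when the $p$-th bit of $w_j$ is 1. No other words enter $A$.

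For each $j$ and $p$, let $x_{j,p}$ be the word of level $j$ and length exactly $n_j$ that has position $p$ and certificate $z(m_j)$ (empty if $j=k$). It exists because $n_1>m_1^{e+1}$. For $|u|=\ell_j$, let the $p$-th bit of $D_j(u)$ tell whether $\langle x_{j,p},u\rangle\in B'$. These decoders are fixed before any $h_j$ is chosen.

*Most maps are balanced.* An element of $\mathbb F^s$ has $sd=qa_k$ bits. Read it as a polynomial of degree less than $q$ over the field with $2^{a_k}$ elements. It defines a candidate for $h_j$: pad the argument with zeros, evaluate the polynomial, and keep the first $a_j$ bits. The values of a random candidate are uniform and $q$-wise independent.

Suppose that $h_{j+1},\dots,h_{k-1}$ have been chosen, so that $X_{j+1}$ is determined. Fix $u$ and $y$. Let $\Lambda$ be the left side of (1) for a random candidate, and let $M$ be the maximum on the right side.

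Expand the expectation of $\Lambda^q$ as a sum over $q$-tuples of words $y'$. The $i$-th entry of a tuple either repeats an earlier entry or is new. The repeated choices contribute a factor of at most $(i-1)M$ in total. The new choices contribute at most $2^{-a_j}S_{j+1}(u)\le M$ in total. So the expectation is at most $q!\,M^q$. By Markov's inequality, (1) fails with probability at most $q!\,2^{-\lambda q}$.

By (4) and $b_k\ge2$, we have $\ell_k\le6a_k$. Hence there are at most $2^{8a_k}$ pairs $(u,y)$. The set $Z\subseteq\mathbb F^s$ of candidates that are not $\lambda$-balanced therefore has density at most
$$q!\,2^{8\nu d-18\nu d}<2^{-9\nu d}=2^{-\mu s},$$
for large $m_1$. So Lemma 13 applies to $Z$.

*Choosing the maps.* For $j=k-1,\dots,1$, in this order, we choose $\alpha_j\in\mathbb F$ with $G(\tau_{m_j},\alpha_j)\notin Z$, and let this candidate be $h_j$. We must show that such an $\alpha_j$ exists.

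Suppose that we are given $z(m_{j+1}),\dots,z(m_{k-1})$, together with $O(L)$ bits that specify the parameters and $\alpha_{j+1},\dots,\alpha_{k-1}$. Since $n_k\le2^{O(L)}$, we can tabulate all $D_i$ and $h_i$ with $i>j$ in time $2^{O(L)}$. Within the same bound we compute $X_{j+1}$, and then $Z$.

If no $\alpha_j$ existed, $\tau_{m_j}$ would appear in the list of Lemma 13. Its position takes $ds=O(L)$ further bits. Thus $\tau_{m_j}$ would be printed from the later certificates by a program of length $O(f(m_1))$ in time $2^{O(f(m_1))}$. The constants here do not depend on the $m_i$, and we take $C$ larger than both. Definition 11 then excludes this case.

*Diagonalization.* All the $h_j$ are now $\lambda$-balanced. If every top word were encoded, Lemma 10 and (4) would give a selection with
$$b_{i_1}+\dots+b_{i_t}\le r\,b_{i_{t-1}+1}+5\quad\text{for all }t.$$
This is impossible, since the scale is $r$-hard. So we can choose a top word $w_k$ that is not encoded.

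Suppose that $B'$ decided $A$ from the prefixes of length $\lceil rf\rceil$ of some $\beta$. Then $v=\beta_{1:\ell_k}$ would satisfy $D_j(v)=w_j$ for all $j$, and $w_k$ would be encoded. Hence the pair $(B',r)$ is defeated.

*The advice.* The *header* of the stage consists of $\sigma$, the scale, $\mu$, and the triples $(m_j,\gamma(m_j),\alpha_j)$ for $j<k$. Since $\nu\ge16$, it takes at most
$$k(d+2\mu)+O(\log L)\le L/3$$
bits. Take $m_1$ so large that the headers and top words of all earlier stages fit in another $L/3$ bits, and that $n_1$ exceeds twice the $n_k$ of the preceding stage.

Given $n$, find the last stage with $n_1\le n$, and its last level $j$ with $n_j\le n$. If there is no such stage, the advice is empty. Otherwise it consists of the data of the earlier stages, the current header, and $w_j$. With delimiters, its length is at most $a_j+L\le f(n)$.

On input $x$ with $|x|\le n$, use the headers to check that $x$ is a word of some level $i$ of one of these stages, and reject if it is not. Since $n_i\le|x|\le n$, the advice contains a word $w_{i'}$ of that stage with $i'\ge i$. If $i'=i$, read off the answer. If $i'>i$, the certificate in $x$ displays $\tau_{m_i}$, and all the later keys are prefixes of it. So we can compute $h_{i'-1},\dots,h_i$, and hence $w_i$. The result does not depend on which certificate $x$ contains.

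The numbers $k,q,s,d,a_k,m_1$ of that stage are all at most $|x|$. One polynomial therefore bounds the running time in all stages, and $A\in$ Full-P/$f$. □

*Proof of Theorems 6 and 7.* Combine Lemmas 9, 12, and 14. For Theorem 6, let $\mathcal R$ consist of all rationals in $(0,4)$, and use Theorem 2 for the upper bound. For Theorem 7, take the rationals in $(0,\varphi)$. □

The same construction shows that the restriction on queries in Theorem 5 iii/ matters.

**Corollary 15.** *Assume* $\mathrm H_f$*, and let $0<r<4$ be rational. There is a set in Full-P/$f$, but not in Pref-P/$\lceil rf\rceil$, whose advice words can be learned in polynomial time from membership queries alone.*

*Proof.* Take $\mathcal R=\{r\}$ and use the same scale in all stages. Then $n_k$ is bounded by one polynomial in $n_1$. For each stage, form a word consisting of a 1 followed by the header and the top word, in self-delimiting form. For large $m_1$ it is shorter than $n_k$. Add $0^{n_k+p}$ to $A$ whenever the $p$-th bit of this word is 1.

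The advice for $n\ge n_k$ already contains this information, and the diagonalization does not involve tally words. Given $n$, the learner scans $0^*$ up to a polynomial length. It thus reads the data of every stage with $n_1\le n$. If the last of these stages has $n_k\le n$, it has the advice for $n$. Otherwise it has the advice for $n_k$, which is valid up to length $n$ and has $O(f(n))$ bits. In both cases it obtains an advice word of length $O(f(n))$, and hence a seed, for $A$ up to length $n$. □

Here, as in [1], the learned advice is only required to have length $O(f(n))$. We do not know whether $\rho(f)$ can lie strictly between 1 and 4 in some relativized world.

## 5. Tally sets of polylogarithmic complexity

The sets of Section 4 use their inputs to carry keys, which a tally set cannot do. For $\kappa=1$, Theorem 5 shows that tally sets have no overhead. For $\kappa\ge2$ the decoder no longer has time to try all advice words. Relative to a random oracle, this alone forces the factor 4. The underlying idea, that hard-to-invert maps destroy symmetry of information, goes back to [11].

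**Theorem 16.** *Let $\kappa\ge2$. Relative to a random oracle, with probability 1, there is a tally set $A\in$ Full-P/$f$ with $\rho_f(A)=4$.*

*Proof.* Enumerate the pairs consisting of a polynomial-time oracle machine and a rational $r\in(0,4)$, each infinitely often. At stage $\sigma$, take an $r$-hard scale and a large $L$, both independent of the oracle. Define $a_j$ and $n_j$ as before.

Let the $p$-th bit of $h_j(y)$ be the oracle bit at $\langle\sigma,j,y,p\rangle$. Once a top word is chosen, put $0^{n_j+p}$ in $A$ exactly when the $p$-th bit of $w_j$ is 1. For large $L$ these intervals of lengths are disjoint. Advice as in Lemma 14, with only $\sigma$, the scale, and $L$ in the header, puts $A$ in Full-P/$f$ relative to the oracle.

Let $\ell_j=\lceil rf(n_j+a_j)\rceil$, which still satisfies (4). Let $D_j(v)$ list the answers of the machine on $0^{n_j+1},\dots,0^{n_j+a_j}$, with the appropriate prefixes of $v$ as advice. We show that, with probability tending to 1 as $L$ grows, some top word is not encoded. This suffices: we make the failure probability of stage $\sigma$ less than $2^{-\sigma}$, and then almost surely every pair is defeated at some stage.

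The *run* on $v$ has $k$ phases. Phase $j$ computes $D_j(v)$ and then evaluates $h_{j-1}$ at $D_j(v)$, where $h_0$ is a dummy constant map. A query to a bit of $h_i(y)$ counts as an evaluation of $h_i$ at $y$, and an evaluation at $y$ *touches* $y$. The first $j$ phases depend only on $v_{1:\ell_j}$. Since $\log n_k=O(L^{1/\kappa})$, a run makes at most $Q=2^{o(L)}$ evaluations.

A *hit at level $i$*, for $1\le i<k$, is an evaluation of $h_i$ at a new point that returns a previously touched word. Given the past of the run, an evaluation of $h_i$ at a new point is a hit with probability at most $Q2^{-a_i}$. For $J\subseteq\{1,\dots,k-1\}$, write $a(J)=\sum_{i\in J}a_i$. By a union bound over the times of the hits, a fixed run has hits at all levels of $J$ with probability at most $Q^{2|J|}2^{-a(J)}$.

Let $j=1+\max J$, with $\max\emptyset=0$, and let $j\le i\le k$. Consider the prefixes of length $\ell_j$ whose first $j$ phases have hits at all levels of $J$. Let $Y_{J,i}$ be the set of words of length $a_i$ touched in those phases. Its expected size is at most $Q^{2k}2^{\ell_j-a(J)}$. Call $(J,i)$ *expensive* if
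$$a(J)+a_i>ra_j+5L.$$
For an expensive pair, (4) bounds the expected size of $Y_{J,i}$ by $2^{a_i-L+o(L)}$.

For a fixed oracle, let $\pi_i$ be the probability that two independent uniform top words give the same $w_i$. Its expectation over the oracle is at most $\sum_{l\ge i}2^{-a_l}\le k2^{-a_i}$. By the Cauchy–Schwarz inequality, the fraction of top words with $w_i\in Y_{J,i}$ is at most $\sqrt{|Y_{J,i}|\,\pi_i}$. For an expensive pair, a second application bounds the expectation of this fraction by $2^{-L/2+o(L)}$. The number of pairs does not depend on $L$. So, with probability tending to 1, some top word has $w_i\notin Y_{J,i}$ for every expensive pair.

Suppose that such a top word is encoded by $v$. Let $\theta_i$ be the time at which the run on $v$ first touches $w_i$. This happens no later than phase $i$. Define a selection as follows: given $j=i_{t-1}+1\le k$, let $i_t$ be the largest $i$ with $\theta_i\le\theta_j$. Then $i_t\ge j$. If $i_t<k$, we have
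$$\theta_{i_t}\le\theta_j<\theta_{i_t+1},$$
so a hit at level $i_t$ occurs at time $\theta_{i_t+1}$.

By induction on $t$, at time $\theta_j$ the run has had hits at all levels of $J=\{i_1,\dots,i_{t-1}\}$ and has touched $w_{i_t}$. Hence $w_{i_t}\in Y_{J,i_t}$ for every $t$. Since the scale is $r$-hard, one of these pairs is expensive. This contradicts the choice of the top word. □

## 6. Appendix

We give the two postponed proofs.

*Proof of Proposition 4.* We define a martingale that bets on languages. For each $m\ge1$, split a capital of $1/(m(m+1))$ evenly among the programs of length at most $m/4$. If a program prints a word of length $m$ within $2^m$ steps, its account bets everything on each $0^j$ with $m/2<j\le m$, following the $j$-th bit of that word. No other bets are placed.

On words of length up to $j$, only the accounts with $m<2j$ have moved. The total capital can therefore be computed in time $2^{O(j)}$, and this is a p-martingale.

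Let $X$ be a language and $T=X\cap0^*$. If $\tau_m\in\mathrm K[m/4,2^m]$, some account reaches at least $2^{m/4-1}/(m(m+1))$. So the martingale succeeds on $X$ whenever this happens for infinitely many $m$. If NP does not have p-measure zero, the martingale fails on some $X\in\mathrm{NP}$. The corresponding $T$ satisfies $\mathrm H_f$ with $\delta=1/2$, for every $f$. □

*Proof of Lemma 13.* The argument is that of [14, 8]. We use two algorithms for finite fields of characteristic 2. An irreducible polynomial of given degree can be constructed [15], and the roots of a nonzero polynomial can be found [6], in deterministic time polynomial in the degree and in the logarithm of the field size. The first algorithm also provides all the fields used in this paper.

Let $\eta=2^{d-\mu}$, and construct an irreducible $\Gamma\in\mathbb F[Y]$ of degree $m$. Read $\tau$ as the coefficient vector of a polynomial $g$ of degree less than $m$. Put
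$$g_i=g^{\eta^i}\bmod\Gamma,\qquad G(\tau,\alpha)=(g_0(\alpha),\dots,g_{s-1}(\alpha)).$$
Repeated squaring computes $G$ within the stated time.

Since $|Z|<\eta^s$, linear algebra gives a nonzero polynomial $R$ in $s$ variables, of degree less than $\eta$ in each, that vanishes on $Z$. Suppose that $G(\tau,\alpha)\in Z$ for every $\alpha$. Then $R(g_0,\dots,g_{s-1})$ vanishes on $\mathbb F$ and has degree less than $s\eta m\le2^d$, so it is the zero polynomial. Reducing modulo $\Gamma$, we see that $g$ is a root, in the field $\mathbb F[Y]/(\Gamma)$, of
$$R^*(U)=R\bigl(U,U^\eta,\dots,U^{\eta^{s-1}}\bigr).$$
Distinct monomials of $R$ give distinct powers of $U$. So $R^*$ is nonzero, and its degree is less than $\eta^s<2^{ds}$. We find its roots and keep those that come from words $\tau$ with the required property. □
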